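# Understanding the Limits of the Generalization Analogy in Model Ensemble Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Model ensemble attacks are often analyzed by analogy with generalization, with surrogate models in the place of training examples. Yao et al. (2025) support this analogy by adapting a Rademacher complexity bound for multi-layer perceptrons. We determine how far such results extend under $\ell_2$ attacks. For every class with a fully connected first layer and input dimension $d\ge 2N$, the ensemble complexity of $N$ surrogates is at most 22 times the ordinary Rademacher complexity on a ball of twice the radius. It even suffices to know how well the class fits random labels on orthogonal noise. The transferability error is at most a constant times the root mean square of this memorization curve, and we prove a matching lower bound against every attack. In particular, memorization at rate $n^{-1/2}$ gives the worst-case rate $\Theta(\sqrt{\log N/N})$. Finally, we show that weight sharing breaks the analogy. For every $\rho>0$ there are convolutional networks with Rademacher complexity $O(\log d/\sqrt n)$ on which every attack with $d$ surrogates has error $\Omega(d^{-\rho})$.

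## 1 Introduction

A perturbation computed for one neural network often fools another (Szegedy et al., 2013). Attacking several surrogate networks at once strengthens this effect (Liu et al., 2017). A common explanation is that the perturbation is trained on the surrogates and then generalizes to the target (Dong et al., 2018).

Yao et al. (2025) make this explanation quantitative. They bound the *transferability error* by an *ensemble Rademacher complexity*, in which the supremum ranges over inputs rather than models. For perceptrons with bounded Frobenius norms, their estimate has the same form as the generalization bound of Golowich et al. (2018). This supports their advice to reduce the complexity of overfitted surrogates. However, agreement on one class does not show that the two complexities are related. We therefore ask: *If a model class generalizes from few examples, can it be attacked with few surrogates?*

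We give three answers.

- **With a fully connected first layer, every Rademacher bound transfers** (Theorem 4.1). The later layers are arbitrary, and the models need not be continuous.
- **Fitting noise gives a sharp worst-case law** (Theorems 4.3 and 4.4). If the class fits random labels on $n$ orthogonal noise inputs to level $\mu_n$, the best possible guarantee has order $(\frac1N\sum_{n\le N}\mu_n^2)^{1/2}$.
- **With weight sharing, the answer is no** (Theorem 4.6). Convolutional networks with $O(\log d)$ parameters can be almost as hard to attack as arbitrary Lipschitz functions on $\mathbb R^d$.

Both lower bounds hold for independent surrogates and for all attack algorithms. Neither a better optimizer nor weaker dependence among the surrogates can remove them.

## 2 Related Work

### 2.1 Theory of Model Ensemble Attack

The closest work is Yao et al. (2025), in particular their Lemma 4.2, Theorem 4.3 and Section 4.3. Chen et al. (2024) study flatness of the ensemble loss, and Zheng et al. (2025) prove a PAC-Bayes bound involving flatness and model shift. Liu et al. (2024) measure how attack success grows with ensemble size. Wang and Farnia (2023) relate transferability to the generalization of a single surrogate. We know of no earlier comparison between ensemble complexity and ordinary Rademacher complexity for general classes of networks.

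### 2.2 Primal and Dual Complexity

Exchanging models and inputs produces the *dual class*. Its VC dimension can be exponential in the original one (Assouad, 1983), and the same holds for fat-shattering dimension (Kleer and Simon, 2021). Better relations are known for linear predictors and some networks (see Montasser et al., 2022), for extremal classes (Chase et al., 2024), and for covering numbers of linear classes on a Euclidean ball (Artstein et al., 2004). We obtain a linear relation for nonlinear classes from one closure property.

Golowich et al. (2018), Vardi et al. (2022) and Magen and Shamir (2023) show that particular norm constraints do not ensure size-independent generalization. Our Lemma 4.2 instead gives a necessary condition on each individual model.

Our proofs borrow several ideas. Sampling followed by Pietsch factorization is the Kashin–Tzafriri method (see Tropp, 2008). Lemma 4.2 resembles Pietsch domination for Lipschitz maps (Farmer and Johnson, 2009). Theorem 4.3 combines the optimality conditions of rate-distortion theory (Berger, 1971) with chaining of mutual information (Asadi et al., 2018), in the spirit of the measure decompositions of Eldan (2020). Theorem 4.6 uses product codes (Elias, 1954) and parameter counting (compare Long and Sedghi, 2020).

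## 3 Key Definitions: Minimax Error, Ensemble Complexity, and Memorization

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal B$ is the unit ball of $\mathbb R^d$, and $\sigma$ is a vector of independent fair signs. The letter $C$ denotes absolute constants. We assume that the risks below are measurable and attain their maxima.

### 3.1 Model Ensemble Attack

Let $\mathcal H$ be a class of functions $\mathbb R^d\to\mathbb R$. We choose coordinates in which the adversarial region is $\mathcal B$, and we absorb the fixed label into a 1-Lipschitz loss $\ell$. Given surrogates $f_1,\dots,f_N$ with common law $P$ on $\mathcal H$, Yao et al. define

$$
L_P(x)=\mathbb E_{f\sim P}\,\ell(f(x)),\qquad L_E(x)=\frac1N\sum_{i=1}^N\ell(f_i(x)),\qquad TE(x)=\max_{\mathcal B}L_P-L_P(x).
$$

An *attack* is any randomized map from the surrogates to a point $\tilde x\in\mathcal B$. It knows $\mathcal H$ but not $P$.

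**Definition 3.1 (Minimax Transferability Error).** For independent surrogates and the hinge loss $\ell(t)=\max(0,1+t)$, let
$$
TE_N^*(\mathcal H)=\inf_{\text{attack}}\ \sup_P\ \mathbb E\,TE(\tilde x).
$$

### 3.2 Two Rademacher Complexities

**Definition 3.2.** The *ensemble complexity* and the *ordinary Rademacher complexity* at radius $r$ are

$$
\mathcal R_N(\mathcal H)=\sup_{f_1,\dots,f_N\in\mathcal H}\mathbb E\sup_{x\in\mathcal B}\frac1N\sum_{i}\sigma_if_i(x),\qquad
\mathcal G_n(\mathcal H;r)=\sup_{z_1,\dots,z_n\in r\mathcal B}\mathbb E\sup_{f\in\mathcal H}\frac1n\sum_{j}\sigma_jf(z_j).
$$

The second quantity controls generalization. The first controls transferability, through the following variant of Theorem 4.3 of Yao et al. It is proved in Appendix A.

**Lemma 3.3.** Let $\tilde x$ maximize $L_E$. For independent surrogates, $\mathbb E\,TE(\tilde x)\le2\mathcal R_N(\mathcal H)$. For dependent surrogates and losses in $[0,\beta]$, with probability at least $1-\delta$,
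$$
TE(\tilde x)\le 2\mathcal R_N(\mathcal H)+\beta\sqrt{\frac{2\alpha}{(\alpha-1)N}\ln\frac{H_\alpha^{1/\alpha}}{\delta}}.
$$
Here $\alpha>1$, and $H_\alpha=\int(dP_{\rm joint}/dP^{\otimes N})^\alpha\,dP^{\otimes N}$ is assumed finite.

### 3.3 Fully Connected Classes and the Memorization Curve

**Definition 3.4.** The class $\mathcal H$ is *fully connected* if $x\mapsto f(Ax)$ belongs to $\mathcal H$ whenever $f\in\mathcal H$ and $\|A\|\le1$.

This holds if the first weight matrix is restricted only by upper bounds on its Frobenius, spectral or Schatten norms, its row norms, or its rank. Nothing is required of later layers. Multi-class models are covered by letting $f$ be the margin of the fixed label.

**Definition 3.5 (Memorization Curve).** Let $e_0,\dots,e_{d-1}$ be the standard basis and put $z_j^\circ=7(e_0+e_j)$. For $n<d$, define
$$
\mathcal M_n(\mathcal H)=\mathbb E\sup_{f\in\mathcal H}\frac1n\sum_{j=1}^n\sigma_jf(z_j^\circ).
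$$

The points $z_j^\circ$ are copies of one input with orthogonal noise added. Thus $\mathcal M_n$ idealizes the random-label experiments of Zhang et al. (2017). It involves a single data set, and $\mathcal M_n\le\mathcal G_n(\mathcal H;10)$.

## 4 How Far Generalization Controls Transferability Error

### 4.1 Upper Bound for Fully Connected Classes

We first show that a generalization bound need not be reproved with models and data exchanged. The proof is in Appendix B.

**Theorem 4.1 (Generalization Implies Transferability).** If $\mathcal H$ is fully connected and $d\ge2N$, then
$$
\mathcal R_N(\mathcal H)\le22\,\mathcal G_N(\mathcal H;2).
$$

The reason is that generalization forces each model to behave as if its first layer had small Frobenius norm.

**Lemma 4.2.** In the same setting, let $\omega=2\mathcal G_N(\mathcal H;2)$. For every $f\in\mathcal H$ and every finite $S\subset\mathcal B$, there is a matrix $W$ with $\|W\|_F\le1$ such that
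$$
|f(x)-f(x')|\le13\omega+3\omega\sqrt N\,\|W(x-x')\|\qquad\text{for all }x,x'\in S.
$$

*Remark 1.* Only the constants in Theorem 4.1 can be improved. Linear models of norm at most one have $\mathcal R_N=N^{-1/2}$ and $\mathcal G_N(\mathcal H;2)=2N^{-1/2}$.

*Remark 2.* For a dimension-free generalization bound, the condition $d\ge2N$ is met by adding unused input coordinates. The bound of Golowich et al. therefore yields Lemma 4.2 of Yao et al. for ReLU networks, up to a constant. For that class, vector contraction (Maurer, 2016) also applies directly. The new point is that it applies, approximately, to every fully connected class that generalizes.

### 4.2 Matching Bounds from the Memorization Curve

Theorem 4.1 requires a bound on all data sets. The next result uses only the noise inputs. The proofs for this subsection are in Appendix C.

**Theorem 4.3 (Upper Bound).** If $\mathcal H$ is fully connected and $d>N$, then
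$$
\tfrac12TE_N^*(\mathcal H)\le\mathcal R_N(\mathcal H)\le C\Big(\frac1N\sum_{n=1}^N\mathcal M_n(\mathcal H)^2\Big)^{1/2}.
$$

One might expect to replace the average by its last term, as the analogy suggests. This is impossible for any attack.

**Theorem 4.4 (Lower Bound).** Let $\frac12\ge\mu_1\ge\mu_2\ge\dots>0$, with $n\mu_n^2$ nondecreasing. For every $N$ and $d\ge12N$, there is a fully connected class with $\mathcal M_n(\mathcal H)\le C\mu_n$ for all $n<d$ and
$$
TE_N^*(\mathcal H)\ge\frac1{12}\Big(\frac1N\sum_{n=1}^N\mu_n^2\Big)^{1/2}.
$$

For $\mu_n\asymp n^{-p}$ with $0\le p<1/2$, the worst-case error is $\Theta_p(N^{-p})$, so the two rates agree. At the usual rate $p=1/2$, the worst-case error is $\Theta(\sqrt{\ln(eN)/N})$. The extra factor arises because a perturbation can divide its budget among about $\log N$ scales, whereas $n$ noise inputs effectively test only one.

The same tools replace the exponential bounds of Assouad and of Kleer and Simon by a linear one, with no loss in margin. Say that $\mathcal H$ *$\gamma$-shatters* $z_1,\dots,z_n$ if there are thresholds $\theta_j$ such that every sign vector $s$ has some $f\in\mathcal H$ with $s_j(f(z_j)-\theta_j)\ge\gamma$ for all $j$. Shattering of models by inputs is defined symmetrically.

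**Proposition 4.5.** Let $\mathcal H$ be fully connected and $1\le n=\lfloor N/4\rfloor<d$. If $\mathcal B$ $\gamma$-shatters $N$ models of $\mathcal H$, then $\mathcal H$ $\gamma$-shatters $z_1^\circ,\dots,z_n^\circ$.

### 4.3 Lower Bound for Convolutional Networks

Yao et al. prove their complexity bound for perceptrons, but their experiments also use convolutional networks. We show that the comparison above does not extend to such networks.

Let $\mathcal C_{b,l}$ be the following class on one-channel signals of length $d=b^l$. A network has $l$ stages. Each stage consists of one convolution with kernel size and stride $b$, followed by $2^b$ convolutions with kernel size one. Every convolution has $b+1$ output channels and is followed by a ReLU. The output is an affine readout clipped to $[-h,h]$, where $h\in[0,1]$ is a parameter. All weight matrices have spectral norm at most 1, and all bias vectors have norm at most $10b$.

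These networks are 1-Lipschitz. For fixed $b$ they have $O(\log d)$ parameters.

**Theorem 4.6 (Weight Sharing Breaks the Analogy).** For every $\rho>0$ there are $b$ and $C_\rho$ such that, for all $l,n,N\ge1$,
$$
\mathcal G_n(\mathcal C_{b,l};10)\le\frac{C_\rho\ln d}{\sqrt n},\qquad
TE_N^*(\mathcal C_{b,l})\ge\frac{d^{-\rho}}6\min\Big\{1,\sqrt{\frac dN}\Big\}.
$$

The proof is in Appendix D. At accuracy $d^{-\rho}/7$, the class generalizes from $O_\rho(d^{2\rho}\ln^2d)$ examples, yet every attack needs more than $d$ surrogates.

*Remark.* The lower bound is optimal up to a factor $O(d^\rho)$. Every class of 1-Lipschitz functions has $\mathcal R_N\le\min\{1,\sqrt{2d/N}\}$, by Fact 1 in Appendix A.

### 4.4 Two Further Limits of the Analogy

**The converse fails.** Consider all functions $g(Wx)$ with $\|W\|\le1$ and $g:\mathbb R^k\to[-1,1]$ 1-Lipschitz, where $k\le d$. This class is fully connected, and Fact 1 gives $\mathcal R_N\le\sqrt{2k/N}$. However, the unit ball of $\mathbb R^k$ contains $2^k$ points at mutual distance at least $1/2$. Hence $\mathcal G_n(\mathcal H;1)\ge1/4$ for all $n\le2^k$.

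**The geometry matters.** The class $\{\langle w,\cdot\rangle:\|w\|_1\le1\}$ is closed under $\ell_\infty$ contractions. On the cube $[-1,1]^d$, its ordinary complexity is at most $\sqrt{2\ln(2d)/n}$. Its ensemble complexity there equals 1 for all $N\le d$, as the coordinate functions show.

## 5 Conclusion

Under $\ell_2$ attacks, generalization bounds imply transferability bounds whenever the first layer is fully connected, and the memorization curve gives a sharp worst-case rate. Under weight sharing, a small Rademacher complexity gives almost no guarantee beyond Lipschitz continuity. The benefit of simpler surrogates therefore depends on how they are made simple. Our results concern worst-case model distributions, and the constants in Theorem 4.6 are large. Whether trained convolutional networks show a similar gap remains open.

## A Preliminary

### A.1 Known Results

**Fact 1 (Maurer, 2016).** Let $S$ be finite. Suppose $\psi_i:S\to\mathbb R$ and $\phi_i:S\to\mathbb R^m$ satisfy $|\psi_i(x)-\psi_i(x')|\le\|\phi_i(x)-\phi_i(x')\|$. Then
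$$
\mathbb E\max_x\sum_i\sigma_i\psi_i(x)\le\sqrt2\,\mathbb E\max_x\sum_i\langle\xi_i,\phi_i(x)\rangle,
$$
where the $\xi_i$ are independent vectors of fair signs. If $S\subset\mathcal B$ and $\phi_i(x)=W_ix$, the right side is at most $(2\sum_i\|W_i\|_F^2)^{1/2}$.

**Fact 2 (Pietsch factorization; Tropp, 2008, Theorem 2.2).** Let $\Delta_1,\dots,\Delta_N$ be real vectors and $M=\max_{\|w\|\le1}\sum_j|\langle w,\Delta_j\rangle|$. Then $\Delta_j=\sqrt{p_j}\,T_j$ for a probability vector $p$ and vectors $T_j$ with $\sum_jT_jT_j^\top\preceq\frac\pi2M^2I$.

**Fact 3 (Marcus et al., 2015, Theorem 1.4).** Suppose independent, finitely supported random vectors satisfy $\sum_j\mathbb Ev_jv_j^\top=I$ and $\mathbb E\|v_j\|^2\le\epsilon$. Then $\|\sum_jv_jv_j^\top\|\le(1+\sqrt\epsilon)^2$ with positive probability.

Rescaling and padding with short deterministic vectors gives the form we use. If $V$ is finitely supported, $\|V\|\le2$ and $k\,\mathbb EVV^\top\preceq sI$, then its support contains $v_1,\dots,v_k$, possibly repeated, with
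$$
\Big\|\sum_jv_jv_j^\top\Big\|\le(\sqrt s+2)^2.\tag{1}
$$

We also use two elementary information bounds. A sign with mean $\eta$ has KL divergence at most $\eta^2$ from a fair sign. By Pinsker's inequality and independence of the $\sigma_i$, every random variable $Y$ satisfies
$$
\mathbb E\|\mathbb E[\sigma\mid Y]\|^2\le2\sum_iI(\sigma_i;Y)\le2I(\sigma;Y).\tag{2}
$$

### A.2 Proof of Lemma 3.3

Let $x^*$ maximize $L_P$. Since $L_E(\tilde x)\ge L_E(x^*)$,
$$
TE(\tilde x)\le\Psi:=(L_P-L_E)(x^*)+\sup_{\mathcal B}(L_E-L_P).
$$
Under $P^{\otimes N}$ the first term has mean zero, so symmetrization and scalar contraction give $\mathbb E\Psi\le2\mathcal R_N$.

For a bounded loss, changing one surrogate changes $\Psi$ by at most $2\beta/N$. By McDiarmid's inequality, the event $E=\{\Psi>2\mathcal R_N+t\}$ has $P^{\otimes N}(E)\le e^{-Nt^2/(2\beta^2)}$. Hölder's inequality gives $P_{\rm joint}(E)\le H_\alpha^{1/\alpha}P^{\otimes N}(E)^{(\alpha-1)/\alpha}$. Solving for $t$ proves the claim. ∎

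## B Proofs for Section 4.1

### B.1 Proof of Lemma 4.2

For a pair $(x,x')$ in $\mathcal B$, write $\Delta=x'-x$ and call $|f(x')-f(x)|$ its *gain*.

**Step 1.** *At most $N$ pairs with $\sum_j\Delta_j\Delta_j^\top\preceq I$ have total gain at most $N\omega$.*

Add trivial pairs until there are $N$, and orient them so that $f(x_j')\ge f(x_j)$. Let $\Pi$ be the orthogonal projection onto the span of the $x_j$. Since $d\ge2N$, its kernel contains orthonormal vectors $u_1,\dots,u_N$. Put
$$
z_j=\sqrt2(x_j+u_j),\qquad A_\sigma=\frac1{\sqrt2}\Big(\Pi+\sum_{j:\sigma_j=1}\Delta_ju_j^\top\Big).
$$
Then $\|z_j\|\le2$ and $A_\sigma A_\sigma^\top\preceq I$. Moreover, $A_\sigma z_j$ equals $x_j'$ if $\sigma_j=1$ and $x_j$ otherwise. Choosing the model $f\circ A_\sigma\in\mathcal H$ gives
$$
\mathcal G_N(\mathcal H;2)\ge\frac1{2N}\sum_j\big(f(x_j')-f(x_j)\big).
$$

**Step 2.** *Any $N$ pairs have total gain at most $2N\omega(1+\lambda)$, where $\lambda=M\sqrt{\pi/(2N)}$ and $M$ is as in Fact 2.*

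Take $p$ from Fact 2 and cut the segment $[x_j,x_j']$ into $k_j=\lfloor Np_j\rfloor+1$ equal pieces. There are at most $2N$ pieces, and their outer products sum to
$$
\sum_j\frac{p_j}{k_j}T_jT_j^\top\preceq\lambda^2I.
$$
Divide the pieces into two groups of size at most $N$, and cut each piece into $s=\lfloor\lambda\rfloor+1$ equal parts. For each group and each $q\le s$, the $q$-th parts satisfy Step 1. Summing over these $2s$ families and using the triangle inequality proves the claim.

**Step 3.** Let $Q$ be a distribution on $S\times S$, and set $m(Q)=\max_{\|w\|\le1}\mathbb E_Q|\langle w,\Delta\rangle|$. Draw $N$ independent pairs from $Q$. Symmetrization and contraction give
$$
\mathbb EM\le Nm(Q)+2\,\mathbb E\Big\|\sum_j\sigma_j\Delta_j\Big\|\le Nm(Q)+4\sqrt N.
$$
Taking expectations in Step 2, we obtain
$$
\mathbb E_Q|f(x')-f(x)|\le13\omega+3\omega\sqrt N\,m(Q).
$$
This holds for every $Q$. The minimax theorem therefore gives one probability measure $\nu$ on $\mathcal B$ such that every pair in $S$ satisfies
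$$
|f(x')-f(x)|\le13\omega+3\omega\sqrt N\,\mathbb E_{w\sim\nu}|\langle w,\Delta\rangle|.
$$
Take $W=(\mathbb E_\nu ww^\top)^{1/2}$ and apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 4.1

Fix $f_1,\dots,f_N$ and any choice of points $x_\sigma\in\mathcal B$. Let $S=\{x_\sigma\}$, take $W_i$ from Lemma 4.2, and define
$$
\bar f_i(x)=\min_{x'\in S}\big\{f_i(x')+3\omega\sqrt N\,\|W_i(x-x')\|\big\}.
$$
On $S$ we have $0\le f_i-\bar f_i\le13\omega$ and $|\bar f_i(x)-\bar f_i(x')|\le3\omega\sqrt N\|W_i(x-x')\|$. Since $\mathbb E\sigma_i=0$, we may center $f_i-\bar f_i$ at $6.5\omega$. Fact 1 then gives
$$
\mathbb E\frac1N\sum_i\sigma_if_i(x_\sigma)\le6.5\omega+3\sqrt2\,\omega\le11\omega=22\,\mathcal G_N(\mathcal H;2).\qquad∎
$$

## C Proofs for Section 4.2

Call a random vector $X$ *$t$-concentrated* if $\mathbb Ee^{\langle w,X-\mathbb EX\rangle}\le e^{\|w\|^2/(2t)}$ for all $w$. This implies $\mathrm{Cov}(X)\preceq I/t$. For unit $w$, it also implies $\mathbb E\exp(t\langle w,X-\mathbb EX\rangle^2/4)\le\sqrt2$.

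### C.1 Two Lemmas

**Lemma C.1.** Let $X$ be finitely supported and $t>0$. There is a jointly distributed, finitely supported $Y$ such that $\mathbb E[X\mid Y]=Y$, each conditional law of $X$ given $Y$ is $t$-concentrated, and
$$
I(X;Y)\le\frac t2\,\mathbb E\|Y-\mathbb EX\|^2.
$$

*Proof.* Let $K(x,y)=e^{-t\|x-y\|^2/2}$ and $Z_q(x)=\int K(x,y)\,dq(y)$. Maximize $\mathbb E\ln Z_q(X)$ over probability measures $q$ on the convex hull of the support of $X$. Compactness and Carathéodory's theorem give a finitely supported maximizer.

Differentiating towards a point mass at $y$ shows that
$$
D(y):=\mathbb E\big[K(X,y)/Z_q(X)\big]\le1
$$
on the hull. This extends to all $y$, because projecting onto the hull does not increase distances to its points. The $q$-average of $D$ is 1, so $D=1$ on the support of $q$.

Set $\Pr(Y=y\mid X=x)=q(y)K(x,y)/Z_q(x)$. Then $Y$ has law $q$, and the inequality $D(y+w/t)\le1$ reads
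$$
\mathbb E\big[e^{\langle w,X-y\rangle}\mid Y=y\big]\le e^{\|w\|^2/(2t)}.
$$
Expanding at $w=0$ gives $\mathbb E[X\mid Y]=Y$, and concentration follows. Finally, comparing $q$ with the point mass at $\mathbb EX$,
$$
I(X;Y)=-\tfrac t2\mathbb E\|X-Y\|^2-\mathbb E\ln Z_q(X)\le\tfrac t2\big(\mathbb E\|X-\mathbb EX\|^2-\mathbb E\|X-Y\|^2\big).
$$
The last expression equals $\frac t2\mathbb E\|Y-\mathbb EX\|^2$. ∎

We next record how the noise inputs can be mapped to prescribed points. For $a\in\mathcal B$ and $n<d$,
$$
\Big\|\sum_{j=1}^n(x_j-a)(x_j-a)^\top\Big\|\le48\quad\Longrightarrow\quad Az_j^\circ=x_j\ \text{ for all } j,\text{ for some }\|A\|\le1.\tag{3}
$$
Indeed, send $e_0$ to $a/7$, send $e_j$ to $(x_j-a)/7$, and send the other basis vectors to zero.

**Lemma C.2.** Let $\mathcal H$ be fully connected and $n<d$. If $X\in\mathcal B$ is finitely supported and $n$-concentrated, then $\mathrm{Var}\,f(X)\le16e\,\mathcal M_n^2$ for all $f\in\mathcal H$.

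*Proof.* Let $a=\mathbb EX$ and $V=X-a$, and let $m$ be a median of $f(X)$. Fix $\lambda>0$ with $p=\Pr(f(X)\ge m+\lambda)>0$. Put $L=\ln(e/p)$ and $k=\lceil n/L\rceil\le n$.

Conditioned on either $\{f(X)\ge m\}$ or $\{f(X)\le m\}$, the second moment of $V$ is at most $2I/n$. By (1) with $s=2$, each event contains $n$ points whose outer products about $a$ sum to at most $12I$.

Conditioned on $\{f(X)\ge m+\lambda\}$, Jensen's inequality bounds the second moment by $\frac4n\ln(\sqrt2/p)I\preceq\frac{4L}nI$. If $k\ge2$, then $k\le2n/L$. So (1) with $s=8$ gives $k$ points of this event whose outer products sum to at most $24I$. For $k=1$ the same conclusion is immediate.

Given $\sigma$, let $x_j$ be the $j$-th point of one of these three lists:

- the list with $f\le m$, if $\sigma_j=-1$;
- the list with $f\ge m+\lambda$, if $\sigma_j=1$ and $j\le k$;
- the list with $f\ge m$, otherwise.

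By (3), some model of $\mathcal H$ takes the values $f(x_j)$ at the points $z_j^\circ$. Hence
$$
\mathcal M_n\ge\mathbb E\frac1n\sum_j\sigma_j\big(f(x_j)-m\big)\ge\frac{\lambda k}{2n}\ge\frac\lambda{2L}.
$$
Thus $p\le e^{1-\lambda/(2\mathcal M_n)}$. The lower tail is handled in the same way, placing the extreme points where $\sigma_j=-1$. Integrating both tails gives $\mathbb E(f(X)-m)^2\le16e\,\mathcal M_n^2$. ∎

### C.2 Proof of Theorem 4.3

The first inequality is Lemma 3.3. For the second, fix $f_1,\dots,f_N$ and points $x_\sigma\in\mathcal B$. Let $X=x_\sigma$, $\Phi=(f_i(X))_{i\le N}$ and $J=\lfloor\log_2N\rfloor$.

Put $Y_0=\mathbb EX$, and let $\mathcal F_j$ be generated by $Y_0,\dots,Y_j$. For $1\le j\le J$, obtain $Y_j$ by applying Lemma C.1 with $t=2^j$ to the law of $X$ given $\mathcal F_{j-1}$, using fresh randomness. Then $Y_j=\mathbb E[X\mid\mathcal F_j]$ is a martingale in $\mathcal B$. Hence the numbers $r_j^2=\mathbb E\|Y_j-Y_{j-1}\|^2$ sum to at most 1.

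By (2), data processing and the chain rule,
$$
\mathbb E\|\mathbb E[\sigma\mid\mathcal F_j]\|^2\le\sum_{i\le j}2^ir_i^2=:2^jb_j^2,\qquad\text{where}\quad\sum_jb_j^2\le2.
$$

Given $\mathcal F_j$, the vector $X$ is $2^j$-concentrated. For $j=0$ this is Hoeffding's lemma. Writing $\Phi_j=\mathbb E[\Phi\mid\mathcal F_j]$, Lemma C.2 gives
$$
\mathbb E\|\Phi-\Phi_j\|^2\le CN\mathcal M_{2^j}^2.
$$
The same bound holds for $\mathbb E\|\Phi_{j+1}-\Phi_j\|^2$. Since $\mathbb E\langle\sigma,\Phi_0\rangle=0$ and $N<2^{J+1}$, Cauchy–Schwarz yields

$$
\begin{aligned}
\mathbb E\langle\sigma,\Phi\rangle
&=\mathbb E\langle\sigma,\Phi-\Phi_J\rangle+\sum_{j=1}^J\mathbb E\big\langle\mathbb E[\sigma\mid\mathcal F_j],\Phi_j-\Phi_{j-1}\big\rangle\\
&\le CN\mathcal M_{2^J}+C\sqrt N\sum_{j=1}^Jb_j2^{j/2}\mathcal M_{2^{j-1}}\\
&\le C\sqrt N\Big(\sum_{j=0}^J2^j\mathcal M_{2^j}^2\Big)^{1/2}.
\end{aligned}
$$

The sequence $\mathcal M_n$ is nonincreasing. To see this, write an average of $n+1$ terms as the mean of its leave-one-out averages, and use that $\mathcal H$ is invariant under coordinate permutations. Therefore $\sum_{j\le J}2^j\mathcal M_{2^j}^2\le2\sum_{n\le N}\mathcal M_n^2$. Dividing by $N$ finishes the proof. ∎

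### C.3 Proof of Theorem 4.4

**Scales.** For $j\ge0$, let
$$
h_j=2^{-j}\mu_1,\qquad t_j=\max\{n\le N:\mu_n\ge h_j\}.
$$
Stop at the first index $J$ with $t_J=N$. Since $\mu_{4n}\ge\mu_n/2$, we have $t_{j+1}\ge\min\{N,4t_j\}$. Thus the $t_j$ grow by a factor of at least 4, except possibly at the last step. In particular, $t_j\ge\max\{1,4^{j-1}\}$ and $\sum_jt_j\le3N$.

Put $w_j=t_jh_j^2$ and $S=\sum_jw_j$. If $j$ is the least index with $n\le t_j$, then $\mu_n\le2h_j$. Hence
$$
\sum_{n\le N}\mu_n^2\le4S.\tag{4}
$$
Define
$$
m_j=\Big\lceil\frac{t_j}2\Big(\frac{w_j}S+2^{-j}\Big)\Big\rceil,\qquad r_j^2=\frac{m_j}{4t_j}.
$$
Then $2^{j-3}\le m_j\le t_j$ and $\sum_jr_j^2\le\frac14(\frac32+\sum_jt_j^{-1})\le1$.

**The class.** Since $d\ge12N$, we can choose disjoint coordinate blocks $x^{(j)}\in\mathbb R^{4m_j}$. By a volume comparison, the unit ball of block $j$ contains $16^{m_j}$ points $c_{j,u}$ at mutual distance at least $1/2$. Let $\psi(y)=\max(0,1-16\|y\|^2)^3$. For an array of signs $s$, put
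$$
f_s(x)=\sum_jh_jF_j(x^{(j)}/r_j),\qquad F_j(y)=\sum_us_{j,u}\,\psi(y-c_{j,u}).
$$
The bumps within a block have disjoint interiors. So $|F_j|\le1$, and the gradient and Hessian of $F_j$ have norm at most $C$. Also $|f_s|\le2\mu_1\le1$. Let $\mathcal H=\{f_s\circ A:\ s\text{ arbitrary},\ \|A\|\le1\}$, which is fully connected.

**Its memorization curve.** The values of $f_s\circ A$ at the points $z_i^\circ$ have the form $f_s(a+v_i)$ with $\sum_iv_iv_i^\top\preceq49I$. The levels with $t_j>n$ contribute at most $\sum_{t_j>n}h_j\le2\mu_n$.

Let $G$ be the sum of the other levels. For these levels, $w_j\le t_j\mu_{t_j}^2\le n\mu_n^2$. Expand $G(a+v_i)$ at $a$. The following estimates are uniform in $s$ and $A$.

- The constant term contributes at most $2\mu_1\mathbb E|\sum_i\sigma_i|/n\le2\mu_1/\sqrt n\le2\mu_n$.
- The blocks are orthogonal, so $\|\nabla G\|^2\le C\sum_{t_j\le n}w_j/m_j\le Cn\mu_n^2$. The linear term therefore contributes at most $7\|\nabla G(a)\|/\sqrt n\le C\mu_n$.
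- We have $\sum_i\|v_i^{(j)}\|^2\le49\cdot4m_j$. The remainder therefore contributes at most
$$
\frac Cn\sum_{t_j\le n}\frac{h_jm_j}{r_j^2}\le\frac Cn\sum_{t_j\le n}h_jt_j\le C\mu_n\sum_{t_j\le n}\sqrt{t_j/n}\le C\mu_n.
$$

Hence $\mathcal M_n(\mathcal H)\le C\mu_n$.

**Every attack fails.** Choose hidden indices $U_j$ independently and uniformly. Under $P_U$, draw $f_s$ with independent signs, all fair except that
$$
\mathbb Es_{j,U_j}=\eta_j:=\tfrac12\sqrt{m_j/N}.
$$
The population risk is
$$
L_{P_U}(x)=1+\sum_jh_j\eta_j\,\psi(x^{(j)}/r_j-c_{j,U_j}).
$$
The point with blocks $r_jc_{j,U_j}$ lies in $\mathcal B$ and maximizes all terms at once.

Reveal all signs of the $N$ surrogates to the attacker. Only level $j$ carries information about $U_j$, and comparison with fair signs bounds this information by $N\eta_j^2=m_j/4$. The attack's output activates at most one bump in block $j$, which defines a guess of $U_j$. By Fano's inequality, this guess is correct with probability at most
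$$
\frac{m_j/4+\ln2}{m_j\ln16}\le\frac12.
$$
Averaging over $U$ and using $h_j\sqrt{m_j}\ge w_j/\sqrt{2S}$, we obtain
$$
\mathbb E\,TE\ge\frac12\sum_jh_j\eta_j\ge\frac14\sqrt{\frac S{2N}}.
$$
The theorem follows from (4) and $8\sqrt2<12$. ∎

### C.4 Proof of Proposition 4.5

Let $X=x_\sigma$ satisfy $\sigma_i(f_i(X)-\theta_i)\ge\gamma$ for all $i\le N$. Apply Lemma C.1 with $t=n$. By (2), $\mathbb E\|\mathbb E[\sigma\mid Y]\|^2\le n\le N/4$. So there are $i$ and $y$ such that both values of $\sigma_i$ have probability at least $1/4$ given $Y=y$.

Conditioned further on either value, $X-y$ has second moment at most $4I/n$. By (1), each value supplies $n$ points whose outer products about $y$ sum to at most $16I$. For any sign pattern, take the $j$-th point from the corresponding list. Then (3) gives a model $f_i\circ A$ that realizes the pattern on the $z_j^\circ$, with threshold $\theta_i$ and margin $\gamma$. ∎

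## D Proof of Theorem 4.6

Choose an integer $k\ge1$ with $b=6k\ge20^{1/\rho}$. We write $C_b$ for constants depending only on $b$.

**Generalization.** A network has at most $C_bl$ layers and parameters, and each layer is 1-Lipschitz. On inputs of norm at most 10, every hidden signal has norm at most $C_bl\sqrt d$. Replacing layers one at a time shows that two networks whose parameters differ by at most $\xi$ have outputs within $C_bl^2\sqrt d\,\xi$.

The logarithm of the uniform covering number at scale $\epsilon\le1$ is therefore at most $C_bl\ln(C_bd/\epsilon)$. Since outputs lie in $[-1,1]$, Dudley's entropy integral gives $\mathcal G_n(\mathcal C_{b,l};10)\le C_b\ln d/\sqrt n$.

**Decoding one block.** The Gilbert–Varshamov bound gives a code $E:\{\pm1\}^k\to\{\pm1\}^b$ with Hamming distance at least $b/4$. The unit vectors $c_u=E(u)/\sqrt b$ thus have pairwise inner products at most $1/2$.

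Fix $i\le k$ and $0<\beta\le1$. Starting from $(\beta c_u,0)\in\mathbb R^{b+1}$, project successively onto the half-spaces
$$
K_v=\{(x,t):\langle c_v,x\rangle-t\le\beta/2\},\qquad\text{for all }v\text{ with }v_i=1.
$$
The starting point lies in $K_v$ for every $v\ne u$. Its projection onto $K_u$ is $(3\beta c_u/4,\beta/4)$, which lies in every $K_v$. Hence the final last coordinate, minus $\beta/8$, equals $u_i\beta/8$.

Each projection consists of an orthogonal change of coordinates, a shifted ReLU on one coordinate, and the inverse change of coordinates. The half-spaces contain the origin, so all vectors in this computation have norm at most 1. The other coordinates can therefore pass through the ReLU unchanged, by adding 1 before it and subtracting 1 afterwards. Merging adjacent affine maps gives weights of spectral norm at most 1 and biases of norm at most $10b$. After padding with identity layers, one stage of $\mathcal C_{b,l}$ applies the map
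$$
\beta c_u\longmapsto u_i\beta/8
$$
to every block.

**Decoding the product code.** Let $E_0$ be the identity on $\{\pm1\}$. For $\tau\in\{\pm1\}^{k^j}$, split $\tau$ into equal parts $\tau^1,\dots,\tau^k$. Define $E_j(\tau)\in\{\pm1\}^{b^j}$ by letting its $p$-th block be
$$
E\big(E_{j-1}(\tau^1)_p,\dots,E_{j-1}(\tau^k)_p\big).
$$
A stage with index $i$ and $\beta=a\sqrt b$ maps $aE_j(\tau)$ to $(a\sqrt b/8)E_{j-1}(\tau^i)$.

Start from the unit vector $x_\tau=E_l(\tau)/\sqrt d$, so that $\beta\le1$ at every stage. Choosing one index per stage gives $K=k^l=d/6^l$ networks $g_1,\dots,g_K$. Clipping them at $h=8^{-l}$, we have $\pm g_q\in\mathcal C_{b,l}$ and
$$
g_q(x_\tau)=h\tau_q\quad\text{for all }\tau\text{ and }q,\qquad|g_q|\le h\quad\text{everywhere}.
$$

**Every attack fails.** Let $\eta=\frac13\min\{1,\sqrt{K/N}\}$ and choose $\tau$ uniformly. Under $P_\tau$, draw $q$ uniformly, draw a sign $s$ with mean $\eta\tau_q$, and return the model $sg_q$. Then
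$$
L_{P_\tau}(x)=1+\frac\eta K\sum_q\tau_qg_q(x),
$$
and the maximum $1+\eta h$ is attained at $x_\tau$.

Reveal the $N$ pairs $(q,s)$ to the attacker. They carry at most $N\eta^2\le K/9$ nats about $\tau$. By (2) and Cauchy–Schwarz, any output $\tilde x$ satisfies
$$
\mathbb E\frac1K\sum_q\tau_qg_q(\tilde x)\le\frac{\sqrt2}3h\le\frac h2.
$$
Consequently,
$$
TE_N^*(\mathcal C_{b,l})\ge\frac{\eta h}2\ge\frac{(8\sqrt6)^{-l}}6\min\Big\{1,\sqrt{\frac dN}\Big\}.
$$
Since $8\sqrt6<20\le b^\rho$, we have $(8\sqrt6)^{-l}\ge d^{-\rho}$. ∎
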